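# Worst-Case Bidding Orders in Auction Algorithms for Nonlinear Resource Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*— The revised RAP Auction of Bangla and Castañón allocates $N$ divisible resources to $M$ tasks with convex costs over a network with gains, and it lets the resources bid in any order. We ask how much a bad order can cost. Let $K\ge1$ be the largest gain times the largest initial price, divided by the tolerance $\epsilon$. We prove that, started from the empty allocation, the auction makes $\Theta(NM\min(N,M)K)$ bids in the worst case. The published bound is $O(N^3M^2K)$. We show that its proof has a gap, and that no bound in $N$, $M$ and $K$ holds for general warm starts. We then give a randomized auction with the same accuracy. With high probability it makes $O(NMK\log(2K)\log(2M))$ bids from the empty allocation under every order, even an order chosen with knowledge of the random choices.**

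## I. INTRODUCTION

In search planning [3] and in market problems [4], divisible resources of several kinds are shared among tasks with diminishing returns, and the effectiveness of a resource depends on the task. Bangla and Castañón call this the nonlinear Resource Allocation Problem (RAP). They solve it by an auction in which a resource offers its surplus to its best task, and the task may return flow that it accepted earlier [2].

Gains make such auctions hard to analyze, because a small surplus can circulate for a long time. Tseng and Bertsekas [5] treat these cycles explicitly. In [1], Bangla and Castañón instead let each bidder update its old bids, and they state a bound of $O(N^3M^2K)$ iterations. The attraction of this revised auction is that it needs neither cycle detection nor a schedule. This leads to two questions. How slow can an unfavorable schedule make it? Can the bidders protect themselves without coordinating?

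The closest earlier results concern push-relabel methods. Goldberg and Tarjan [6] bound the number of pushes under any order by the product of the number of arcs, the number of nodes and the number of price levels per node. On bipartite networks only the smaller side enters the node count [7]. Cheriyan and Maheshwari [8] show that the product is tight for maximum flow with arc capacities. Tardos and Wayne [9] extend push-relabel to gains by rounding them. Applied to RAP with arc set $E$, these ideas give $O(|E|\min(N,M)K\log(2K))$ bids for an auction with rounded data. They do not cover the auction of [1], whose prices can fall by arbitrarily small amounts. Centralized methods reach high accuracy much faster than any of these [10], [11], but they use global computations.

In this paper we answer both questions.

- From the empty allocation, the auction of [1] makes at most $53\,NM\min(N,M)K$ bids. This is tight up to a constant factor for all $N,M,K\ge40$.
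- The worst case arises when many resources follow one another from task to task. Rounding and private random tie-breaking prevent this. With high probability, they replace $|E|$ in the push-relabel count by $(N+M)\log(2M)$ for all orders at once.

The second result uses the rounding of [9] and the random adjacency lists of Cheriyan, Hagerup and Mehlhorn [12], [13], including their way of counting records. They used such lists to save dynamic tree operations. We observe that in RAP the lists also limit how often arcs are emptied, and hence limit the number of bids under any order.

Section II states the problem and Section III recalls the auction. Section IV proves the upper bound and Section V the lower bound. Section VI presents the randomized auction, and Section VII concludes.

## II. PROBLEM FORMULATION

Let $(W,T,E)$ be a bipartite graph with $N$ sources, $M$ sinks and no isolated nodes. Source $i$ has supply $s_i>0$ and neighbor set $T_i$. Arc $(i,j)$ has gain $c_{ij}>0$. Sink $j$ has a closed, convex, non-increasing cost $f_j:\Re^+\to\Re$. RAP is

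$$
\min_{\mathbf x\ge0}\ \sum_{j\in T}f_j(z_j)\qquad\text{subject to}\qquad \sum_{j}x_{ij}=s_i,\quad \sum_i c_{ij}x_{ij}=z_j .
$$

Given sink prices $\mathbf p\ge0$, the *value* of an arc is $v_{ij}=c_{ij}p_j$, and $\mu_i=\max_{j\in T_i}v_{ij}$. A flow and a price vector satisfy $\epsilon$-complementary slackness ($\epsilon$-CS) if

- $v_{ij}\ge\mu_i-\epsilon$ whenever $x_{ij}>0$, and
- $-p_j$ is a subgradient of $f_j$ at $z_j$ for every $j$ (CS$_{\rm sink}$).

A feasible flow that satisfies $\epsilon$-CS costs at most $\epsilon\sum_is_i$ more than the optimum [1, Proposition 1].

The *empty start* is $\mathbf x=0$ with prices $p_j^0=-f_j^+(0)$, which we assume finite. We write

$$
n=\min(N,M),\qquad V=c_{\max}\max_jp_j^0,\qquad K=V/\epsilon,
$$

where $c_{\max}$ is the largest gain, and we assume $K\ge1$. An argument $(t)$ refers to the beginning of iteration $t$.

## III. REVISED RAP AUCTION

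The *surplus* of source $i$ is $g_i=s_i-\sum_jx_{ij}$. Every arc with flow has a *limit* $\tau_{ij}$, and $\tau_{ij}/c_{ij}$ is its *bid price*. An iteration of the algorithm of [1], also called a bid, has two phases.

**Bidding Phase:** Choose any source $i$ with $g_i>0$. Stop if there is none.

1. Find a sink $j$ of largest value. We call $v_{ij}=\mu_i$ the *value of the bid*.
2. Set $\tau_{ij}=\max_{k\in T_i\setminus j}v_{ik}-\epsilon$, and offer $c_{ij}g_i$ to $j$.
3. (Bid update.) Set $\tau_{ik}=\mu_i-\epsilon$ on the other arcs of $i$ that carry flow.

An empty maximum is read as zero, so a source with only one arc never has flow returned.

**Allocation Phase:** Sink $j$ lowers its price continuously, and no further than necessary.

1. At each price it first *absorbs* as much of the offer as CS$_{\rm sink}$ permits.
2. It then makes room by *reversing* flow, one arc at a time, on arcs $(k,j)$ with $k\ne i$ and $v_{kj}=\tau_{kj}$.
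3. It stops when the whole offer is accepted, or when it reaches the bid price of $i$. If $i$ is left with a surplus, the bid is *non-exhausting*.

Ties may be broken in any way. A sink at price zero absorbs any amount, so reversals and non-exhausting bids occur only at positive prices. Each reversal empties its arc, except possibly for one *partial* reversal that ends the iteration. Prices never rise, and $\epsilon$-CS is preserved [1].

*Lemma 1:* The following hold in a run from the empty start.

(a) When $(i,j)$ is reversed, $v_{ij}+\epsilon$ is at least the current $\mu_i$, and at most the value of every earlier bid of $i$.

(b) Each arc is emptied at most $K$ times and receives at most $K$ non-exhausting bids.

(c) A bid of value at most $\epsilon$ is the last bid of its source.

*Proof:* Just after the bidding phase of $i$, each of its limits satisfies
$$\max_{k\ne j}v_{ik}\le\tau_{ij}+\epsilon\le\mu_i .$$
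Values never rise, and reversal occurs at $v_{ij}=\tau_{ij}$. This gives (a).

By (a), $v_{ij}$ falls by at least $\epsilon$ between a bid on $(i,j)$ and a later reversal of it. It also falls by at least $\epsilon$ during a non-exhausting bid on $(i,j)$. This gives (b).

After a bid of value at most $\epsilon$, no limit of the bidder is positive. This gives (c). ■

## IV. UPPER BOUND

We first show why a new argument is needed. Inequality (9) of [1] allows each standing bid to take part in at most two iterations that both lower a price and reverse flow. However, the bid update can lower a partly reversed bid, so the price can descend to the same bid many times.

*Proposition 1:* For $N=M=2$ and $K=4$, there are instances with $\epsilon$-CS starting states from which the revised auction makes arbitrarily many bids, under every order.

*Proof:* Take $\epsilon=1$, $c_{11}=c_{22}=2$, $c_{12}=c_{21}=1$ and $f_j(z)=\frac12\max(2-z,0)^2$. For small $\eta>0$, start with
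$$x_{12}=x_{21}=1+\eta,\quad x_{11}=x_{22}=0,\quad p_1=p_2=1-\eta .$$
Let $\tau_{12}=\tau_{21}=1-2\eta$, as the bid update would prescribe. Give source 1 a surplus of $2\eta$ and source 2 none.

The sources alternate. Source $i$ bids for sink $i$, which partly reverses the other source. Let $1-d_t$ be the price of that sink after iteration $t$, and let $G_t$ be the surplus bid in it. With $d_{-2}=d_{-1}=d_0=\eta$, the rules give
$$d_t=2d_{t-3},\qquad G_{t+1}=2G_t-(d_t-d_{t-2}).$$
Thus $d_t=2^{\lceil t/3\rceil}\eta$. The quantity $G_t/2^t$ starts at $\eta$ and decreases in total by at most $\sum_{t\ge1}d_t/2^{t+2}=7\eta/12$. Hence $0<G_t\le2^t\eta$.

While $2^t\eta\le1/8$, no arc is emptied and no source changes its preferred sink, so the pattern continues. The run has at least $\log_2(1/\eta)-4$ iterations, and in each of them only one source can bid. ■

In this example two of every three iterations lower a price and reverse one of the same two bids. The argument for (9) in [1] makes no use of the starting state, so it is incomplete. From now on we assume the empty start and consider any finite initial part of a run.

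Suppose that iteration $t$ ends with a partial reversal to a source that had no surplus. We call the next bid of that source the *successor* of $t$. An iteration has at most one successor and at most one predecessor, so the iterations split into *chains*. We cut each chain into *blocks* of $n+1$ consecutive iterations, leaving a remainder of at most $n$. Then

$$
\#\text{iterations}\le(n+1)\,\#\text{blocks}+n\,\#\text{chains}. \tag{1}
$$

*Lemma 2:* There are at most $3NMK$ chains.

*Proof:* A bid without a predecessor is the first bid of its source, or its first after a non-exhausting bid, or its first after one of its arcs was emptied. By Lemma 1(b), there are at most $N+2|E|K$ such bids. ■

A chain traces a walk $i_1\to j_1\to i_2\to j_2\to\cdots$. Its *forward* steps are bids and its *backward* steps are partial reversals. We attach numbers, called *marks*, to the visits of this walk.

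- A sink $j$ that receives a bid in iteration $t$ has entry mark $p_j(t)$ and exit mark $p_j(t+1)$.
- A source $i$ that is entered along $(i,j)$ in iteration $t$ has entry mark $v_{ij}(t+1)+\epsilon$. The exit mark of a source is the value of its bid.

Lemma 1(a) and the monotonicity of prices give the following property.

**(M)** At each node, the marks of all visits by all chains form a non-increasing sequence in time.

The *drop* of a visit is $\ln(\text{entry}/\text{exit})$.

The walk of a block makes $n+1$ visits to each side of the graph, so it repeats a node. In each block we fix a closed subwalk with no other repeated node, and call it the *lap* of the block. The marks of a lap are the exit mark of its first visit, both marks of each interior visit, and the entry mark of its last visit. The *drop $D$ of the lap* is the sum of the drops of its interior visits.

The next lemma shows that a cycle built by the auction itself always has slack. This is what fails in Proposition 1.

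*Lemma 3:* Consider a lap with positive marks that takes place in iterations $t\ge t_0$. Suppose that all its backward arcs carry flow at time $t_0$, and that each has value at most $H$ when the lap reverses it. Then $D\ge\ln(1+\epsilon/H)$.

*Proof:* For each source $i$ of the lap, let $j(i)$ be the sink before it and $k(i)$ the sink after it, cyclically. Let $y_i$ be the value of $(i,j(i))$ when the lap reverses it. Put
$$\gamma=\prod_i c_{ik(i)}/c_{ij(i)} .$$
A backward step multiplies the mark by $c_{ij(i)}(1+\epsilon/y_i)$, and a forward step divides it by $c_{ik(i)}$. By (M), the last mark is at most the first. Therefore

$$
\prod_i(1+\epsilon/y_i)\le\gamma e^{D}. \tag{2}
$$

Because the start is empty, every backward arc received a bid before $t_0$. Let $t^*<t_0$ be the latest such bid, and let $i^*$ be the bidder. All the other backward arcs carry flow at time $t^*$. By $\epsilon$-CS, for $i\ne i^*$,
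$$\frac{v_{ik(i)}(t^*)}{v_{ij(i)}(t^*)}\le1+\frac{\epsilon}{v_{ij(i)}(t^*)}\le1+\frac{\epsilon}{y_i}.$$
For $i^*$ this ratio is at most 1, since $i^*$ bids for a best sink. The prices cancel in the product of the ratios, so
$$\gamma\le\prod_{i\ne i^*}(1+\epsilon/y_i).$$
Together with (2), this gives $e^D\ge1+\epsilon/y_{i^*}\ge1+\epsilon/H$. ■

Drops are relative, and the values along a lap can have very different sizes. We therefore group the laps by scale before adding up their drops.

*Lemma 4:* There are at most $25NMK$ blocks.

*Proof:* By Lemma 1(c), at most $N$ blocks contain a bid of value at most $\epsilon$. Set them aside. The remaining laps have positive marks.

*Classes.* Let $U$ be a side of the graph with $n$ nodes. Put $\kappa=1$ if $U=W$, and $\kappa=c_{\max}$ if $U=T$. The *pivot* of a lap is its largest mark $a$ at a node of $U$. Call that node $u$.

Every step of the lap has one end in $U$, so $\kappa a$ is at least the value of the arc at every step. In particular, $\epsilon<\kappa a\le V$. Round $\kappa a$ up to a multiple $H$ of $\epsilon/4$, and call $(u,H)$ the *class* of the block. There are at most $4nK$ classes.

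Fix a nonempty class. Write $\pi_i=\mu_i$ for sources and $\pi_j=p_j$ for sinks. Let $t_0$ be the first time at which $\kappa\pi_u\le H$. A mark at $u$ that arises in iteration $t$ is at least $\pi_u(t+1)$. Hence no block of the class ends before iteration $t_0-1$.

Set aside the block that contains iteration $t_0-1$. Also set aside each block that contains the first bid made by some source at or after $t_0$. This removes at most $N+1$ blocks of the class.

Every remaining block lies at or after $t_0$. Each source that it enters has already bid at or after $t_0$, before that entry. By Lemma 1(a), each mark $a'$ of its lap, at a node $u'$, therefore has nonnegative *depth*
$$\ln\big(\pi_{u'}(t_0)/a'\big).$$

*Depth along a lap.* Let $\theta=\ln(1+\epsilon/H)$. The depth of the pivot is at most
$$\ln\frac{H}{H-\epsilon/4}\le\frac\theta2,$$
because $(1-\xi/4)^2(1+\xi)\ge1$ for $0\le\xi\le1$. Go once around the lap, starting from the pivot. The depth changes as follows.

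1. An interior visit increases the depth by its drop.
2. Passing from the last mark to the first does not increase it, by (M).
3. A forward step does not increase it, because $c_{ij}p_j(t_0)\le\mu_i(t_0)$.
4. If a backward step starts at depth less than $\theta$, then its arc carries flow at $t_0$, and the step does not increase the depth.

To prove 4, let $y\le H$ be the value of the arc $(i,j)$ at that step. Then
$$v_{ij}(t_0)<ye^\theta\le y+\epsilon.$$
By Lemma 1(a), the arc received no bid from $t_0$ until this reversal. So it carried flow at $t_0$. By $\epsilon$-CS,
$$\frac{\mu_i(t_0)}{y+\epsilon}\le\frac{v_{ij}(t_0)+\epsilon}{y+\epsilon}\le\frac{v_{ij}(t_0)}{y},$$
which is the claim about the depth.

*Counting.* Suppose that $D<\theta/2$. By 1–4, all depths on the lap are then less than $\theta$, so all its backward arcs carry flow at $t_0$. Lemma 3 gives $D\ge\theta$, a contradiction.

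Thus $D\ge\theta/2$. Again by 1–4, the first $\theta/2$ of drop after the pivot takes place at depths in $[0,\theta]$. By (M), different visits to one node cover depth intervals with disjoint interiors. The $N+M$ nodes offer a total length of $(N+M)\theta$, so at most $2(N+M)$ blocks remain in the class.

The total number of blocks is at most
$$N+4nK(3N+2M+1)\le25NMK. \qquad ■$$

*Proposition 2:* From the empty start, the revised RAP Auction terminates within $53\,NM\min(N,M)K$ iterations, for every bidding order and every way of breaking ties.

*Proof:* Substitute Lemmas 2 and 4 in (1), and use $n+1\le2n$. ■

## V. WORST-CASE INSTANCES

We now attain all four factors of Proposition 2. The plan, as in [8], is to send many small surpluses separately down a long path. RAP has no arc capacities with which to produce them. Instead, we drive a group of small sources from one sink to the next.

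Throughout this section $\epsilon=2$. A sink with *capacity* $Z$ and *initial price* $P$ has cost $-P\min(z,Z)$. Once full, it absorbs nothing at a positive price.

A source *fills* such a sink if its bid is non-exhausting and leaves it supplying the whole capacity. The price then equals its bid price. This happens whenever its bid price is positive and below those of the other holders, and its offer together with its own flow there exceeds the capacity.

Fix positive integers $A,B,L,R$, and put $a_k=2R+4-2k$. The instance contains the following nodes.

- There are $B+1$ *bank* sinks, each of capacity 1 and initial price $a_0$. They have the lowest indices, and ties between sinks go to the lowest index.
- There are $A$ *small* sources, each with supply $1/(4A)$ and gain 2 to every bank sink.
- There are *large* sources $\rho_1,\dots,\rho_{R+1}$, not necessarily distinct. Each has supply $B+2$, gain 1 to every bank sink, and one more arc, to its *outlet*.

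The schedule has rounds $0,\dots,R$. We will build outlets with three properties.

- **(O1)** At the start of round $k-1$, the whole supply of $\rho_k$ is surplus.
- **(O2)** In rounds $k-1$ and $k$, the outlet has value $a_{k-1}$ for $\rho_k$.
- **(O3)** Each bid of $\rho_k$ on its outlet in round $k$ is fully accepted. It can be followed by $L$ bids of other sources, away from the bank, and none of these bids changes a price.

*Lemma 5:* Given (O1)–(O3), some order produces at least $ABLR$ bids.

*Proof:* In round 0, source $\rho_1$ fills the bank sinks in turn. Its best and second best values are both $a_0$, so each price falls to $a_1$.

At the start of round $k\ge1$, every bank sink is held by $\rho_k$, with price and bid price $a_k$. For $j=1,\dots,B$, do the following.

1. Let the small sources bid one at a time. Sinks $j,\dots,B+1$ have price $a_k$, and the earlier bank sinks have price $a_{k+1}$. So each small source chooses $j$, with bid price $a_k-1$. It partly reverses $\rho_k$, since the small sources together deliver only $1/2$.
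2. After each of these bids, let $\rho_k$ bid. It chooses its outlet, of value $a_k+2$, with limit $a_k-2$. The bid update leaves its bank limits at $a_k$. Then run the $L$ bids of (O3).
3. When all small sources have bid, let $\rho_{k+1}$ bid. It chooses $j$, with bid price $a_k-2=a_{k+1}$, and fills it. The small sources recover their supplies.

End the round by letting $\rho_{k+1}$ fill sink $B+1$. The bank is now in the state required for round $k+1$, and $\rho_k$ has no flow in it. Each round $k\ge1$ contains at least $ABL$ bids. ■

*Proposition 3:* Let $N,M,K\ge40$. There is an instance with piecewise linear costs, at most $N$ sources, at most $M$ sinks and $V/\epsilon\le K$ on which the revised RAP Auction makes at least
$$NM\min(N,M)K/1000$$
bids from the empty start, under some order and with ties going to the lowest index.

*Proof:* Take $A=\lfloor N/4\rfloor$, $B=\lfloor M/4\rfloor$, $L=\lfloor n/6\rfloor$ and $R=\lfloor K/4\rfloor$. Then $ABLR\ge NMnK/875$. It remains to build the outlets.

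*Case $K\le N$.* The large sources are distinct and share one path, with sinks $h_0,\dots,h_L$ and sources $q_1,\dots,q_L$.

Sink $h_L$ has cost $-a_0z$. For $r<L$, sink $h_r$ has initial price $a_0+3$ and capacity $Z_r$, where
$$Z_0>(R+1)(B+2),\qquad Z_r>2(Z_{r-1}+1).$$
Source $q_r$ has supply $Z_{r-1}+1$, gain 1 to $h_{r-1}$, and gain $(a_0+2)/a_0$ to $h_r$. The outlet of $\rho_k$ is $h_0$, with gain $a_{k-1}/a_0$.

Before round 0, let $q_L,\dots,q_1$ bid once each, in this order. Source $q_r$ sees the values $a_0+3$ and $a_0+2$, and fills $h_{r-1}$ at price $a_0$.

Afterwards, a bid of $\rho_k$ on $h_0$ partly reverses $q_1$. Source $q_1$ then bids for $h_1$ and partly reverses $q_2$, and so on to $h_L$. All new bid prices are below $a_0$, and the bid update keeps the limit of $q_r$ on $h_{r-1}$ at $a_0$. By the choice of capacities, no arc of the path is emptied. So (O1)–(O3) hold.

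The instance has $A+R+L+1\le N$ sources and $B+L+2\le M$ sinks. It has $V/\epsilon=2R+7\le K$.

*Case $K>N$.* We use three large sources, with $\rho_{k+3}=\rho_k$, and give each its own path.

A path has sinks $h_0,\dots,h_{L+1}$, all of capacity $Z=B+L+3$. The outlet is $h_0$, with gain 1. For $1\le r\le L$, source $q_r$ has supply $(Z+1)/2$ and gain 2 to both $h_{r-1}$ and $h_r$. Source $q_{L+1}$ has supply $6Z$ and gain $2/3$ to both $h_L$ and $h_{L+1}$.

Call the path *ready at level $a$* if $q_{r+1}$ has filled $h_r$ at price $a+r$ for $0\le r\le L$, and $h_{L+1}$ has price $a+L+3$.

On a ready path, a bid of the large source passes through $q_1,\dots,q_L$ as in the first case. The bid price of $q_r$ on $h_r$ is $a+r-2$, and that of the large source on $h_0$ is $a-4$. During a round, at most $B+2+r<Z$ enters $h_r$. So no arc of the path is emptied and no price changes.

After the round, we *reset* the path in two steps.

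1. Let $q_{L+1}$ bid twice. It fills $h_{L+1}$ at price $a+L-3$, and then $h_L$ at price $a+L-6$.
2. For $r=L,\dots,1$, let $q_r$ bid once. It now prefers $h_{r-1}$, and fills it at price $a+r-7$.

The path is then ready at level $a-6$, and the large source has recovered its flow from $h_0$.

For $k=1,2,3$, give the sinks on the path of $\rho_k$ the initial prices that belong to level $a_{k-1}+6$. One reset before round 0 makes this path ready at level $a_{k-1}$. Reset the path of $\rho_k$ again after round $k$ whenever $k+3\le R+1$. Since $a_{k-1}-6=a_{k+2}$, properties (O1)–(O3) hold.

The instance has $A+3L+6\le N$ sources and $B+3L+7\le M$ sinks. It has $V/\epsilon=2R+L+13\le K$. ■

## VI. RANDOMIZED RAP AUCTION

In Section V, one price drop displaces all the small sources, because they all chose the same sink. We now round the values, so that nearly equal sinks can tie, and let each source break ties privately.

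Let $\delta=1/(3K)$ and $e_{ij}=\lfloor\delta^{-1}\ln c_{ij}\rfloor$. Sink $j$ keeps an integer *label* $\ell_j$, which never goes below
$$\ell_j^{\min}=\lfloor\delta^{-1}\ln\epsilon\rfloor-2-\max_ie_{ij}.$$
At the empty start, $\ell_j$ is the least integer with $\ell_j\ge\ell_j^{\min}$ and $p_j^0\le e^{\delta\ell_j}$. The *score* of an arc is $w_{ij}=e_{ij}+\ell_j$. Scores are used only for decisions, and flows use the true gains.

For each possible value of its best score, source $i$ has an independent, uniformly random ordering of $T_i$.

**Bidding Phase:** Choose any source $i$ with $g_i>0$. Stop if there is none.

1. Among the sinks of best score, take the first one, $j$, in the ordering for that score.
2. Set the label of $i$ to $m_i=w_{ij}$. If it has changed, announce it to the neighbors of $i$.
3. Offer $c_{ij}g_i$ to $j$.

**Allocation Phase:** If $\ell_j=\ell_j^{\min}$, absorb the whole offer, lowering the price as CS$_{\rm sink}$ requires. Otherwise perform the following steps, stopping as soon as the offer is accepted.

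1. Absorb, lowering the price no further than $e^{\delta(\ell_j-1)}$.
2. Reverse, one at a time, the arcs $(k,j)$ that carry flow and have $w_{kj}=m_k-1$.
3. Leave the rest of the offer with $i$, and decrease $\ell_j$ by one.

Put $\Lambda=\lceil3K\ln K\rceil+5$. A sink label starts at most $3K\ln K+4$ above its minimum. Hence each sink label, each score and each source's best score takes at most $\Lambda$ values.

*Lemma 6:* The randomized auction preserves $\epsilon$-CS.

*Proof:* CS$_{\rm sink}$ holds by construction. The rules maintain $p_j\le e^{\delta\ell_j}$. While $\ell_j>\ell_j^{\min}$, they also maintain $p_j\ge e^{\delta(\ell_j-1)}$.

An arc with flow satisfies $w_{ij}\ge m_i-1$, because a sink empties all arcs with equality before it lowers its label. Also $m_i\ge w_{ik}$ for every $k\in T_i$. So if $x_{ij}>0$, then
$$\mu_i\le e^{\delta(w_{ij}+2)}.$$
If $\ell_j=\ell_j^{\min}$, this gives $\mu_i\le\epsilon$. Otherwise
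$$v_{ij}\ge e^{\delta(w_{ij}-1)}\ge e^{-3\delta}\mu_i\ge\mu_i-\epsilon. \qquad ■$$

Define chains and blocks as in Section IV. The next lemma is a form of the acyclicity argument of [6].

*Lemma 7:* There are at most $(N+M)\Lambda$ blocks.

*Proof:* It suffices to show that some iteration of each block changes a label, where the first bid of a source counts as a change. Suppose that none does. The *stamp* of a node is the moment at which its label last changed, or zero if it never has.

At a forward step $(i,j)$ we have $w_{ij}=m_i$. We already had $w_{ij}\le m_i$ when $m_i$ took its present value. So $\ell_j$ has not changed since then, and $j$ has an earlier stamp than $i$.

At a backward step from $j$ to $k$ we have $w_{kj}=m_k-1$. Either the arc carried flow when $m_k$ fell to its present value, or it has since received a bid of score $m_k$. At that moment, in either case, $w_{kj}\ge m_k$. So $\ell_j$ fell afterwards, and $k$ has an earlier stamp than $j$.

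The stamp of a source cannot change before its next bid. Thus the stamps strictly decrease along the walk. The stamp of a fixed node never decreases, so the walk repeats no node. This is impossible in a block. ■

Let $F$ be the number of distinct triples $(i,j,w)$ such that $i$ bids for $j$ at score $w$ during the run.

*Lemma 8:* With probability at least $1-2^{-(N+M)\Lambda}$ over the orderings, every run has
$$F\le2(N+M)\Lambda\log_2(M+1).$$

*Proof:* List the sinks in the order in which their labels fall, with repetitions. Extend this list until every label is at its minimum. There are at most $M^{M\Lambda}$ such complete lists. Fix one, independently of the random orderings.

Consider a source $i$ and a value $w$ that its best score takes along the list. The list determines the sinks that have score $w$ when $w$ first becomes the best score. No other sink can join this set. The list also determines the order in which its members leave. Put those that never leave last, in a fixed order.

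In a run that follows the list, $i$ can bid for $j$ at score $w$ only if $j$ comes before all later members in the random ordering. Let $X_{iw}$ count the sinks with this property. If the set has $k$ members, then $X_{iw}$ is the number of records of a random permutation of $k$ items. It is a sum of independent indicators with means $1,\frac12,\dots,\frac1k$. Therefore
$$\mathbb E\,2^{X_{iw}}=\prod_{r=1}^k\Big(1+\frac1r\Big)\le M+1 .$$

There are at most $N\Lambda$ of these variables, and they are independent. By Markov's inequality and a union bound over the lists, the probability that their sum exceeds the stated bound for some list is at most
$$M^{M\Lambda}(M+1)^{N\Lambda}(M+1)^{-2(N+M)\Lambda}\le2^{-(N+M)\Lambda}. \qquad ■$$

*Proposition 4:* From the empty start, the randomized auction always terminates with a feasible flow that satisfies $\epsilon$-CS. With probability at least $1-2^{-(N+M)\Lambda}$, it takes
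$$O\big(NMK\log(2K)\log(2M)\big)$$
iterations under every bidding order.

*Proof:* When $(i,j)$ is reversed, its score is below that of every earlier bid of $i$. The next bid on this arc therefore gives a new triple. So arcs are emptied at most $F$ times in all.

Each non-exhausting bid lowers a sink label. As in Lemma 2, there are at most $N+M\Lambda+F$ chains. By (1) and Lemma 7, the number of iterations is
$$O\big(n\,((N+M)\Lambda+F)\big).$$

We always have $F\le|E|\Lambda$, which proves termination. The final flow has no surplus, and it satisfies $\epsilon$-CS by Lemma 6. Lemma 8 and the inequality $n(N+M)\le2NM$ give the stated bound. ■

The same bound holds for the total work, if arithmetic, random choices and evaluations of the price and demand maps have unit cost. Each node scans its arcs $O(\Lambda)$ times: when its best score changes, for a source, or when its label changes, for a sink. The remaining work is constant per iteration and per emptied arc.

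## VII. CONCLUSIONS

From the empty allocation, the revised RAP Auction makes $\Theta(NM\min(N,M)K)$ bids in the worst case. For $N=M$, this replaces the published fifth power of the network size by a tight third power. The bid update is effective because the newest bid on any cycle leaves slack, and a general warm start need not provide this slack.

Rounding and private random tie-breaking remove the factor $\min(N,M)$, at the cost of two logarithms, without imposing any schedule. We do not know whether an auction that is free of scheduling can do substantially better than $NMK$ bids.

## REFERENCES

[1] A. K. Bangla and D. A. Castañón, "Pseudo-polynomial auction algorithm for nonlinear resource allocation," *Proc. American Control Conference*, 2011.

[2] A. K. Bangla and D. A. Castañón, "Auction algorithm for nonlinear resource allocation problems," *Proc. 49th IEEE CDC*, 2010.

[3] A. R. Washburn, "Finite method for a nonlinear allocation problem," *J. Optim. Theory Appl.*, vol. 85, no. 3, 1995.

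[4] R. Garg and S. Kapoor, "Auction algorithms for market equilibrium," *Math. Oper. Res.*, vol. 31, no. 4, 2006.

[5] P. Tseng and D. P. Bertsekas, "An ε-relaxation method for separable convex cost generalized network flow problems," *Math. Prog.*, vol. 88, no. 1, 2000.

[6] A. V. Goldberg and R. E. Tarjan, "Finding minimum-cost circulations by successive approximation," *Math. Oper. Res.*, vol. 15, no. 3, 1990.

[7] R. K. Ahuja, J. B. Orlin, C. Stein, and R. E. Tarjan, "Improved algorithms for bipartite network flow," *SIAM J. Comput.*, vol. 23, no. 5, 1994.

[8] J. Cheriyan and S. N. Maheshwari, "Analysis of preflow push algorithms for maximum network flow," *SIAM J. Comput.*, vol. 18, no. 6, 1989.

[9] É. Tardos and K. D. Wayne, "Simple generalized maximum flow algorithms," *Proc. IPCO*, 1998.

[10] L. A. Végh, "Concave generalized flows with applications to market equilibria," *Math. Oper. Res.*, vol. 39, no. 2, 2014. arXiv:1109.3893.

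[11] N. Olver and L. A. Végh, "A simpler and faster strongly polynomial algorithm for generalized flow maximization," *J. ACM*, vol. 67, no. 2, 2020. arXiv:1611.01778.

[12] J. Cheriyan and T. Hagerup, "A randomized maximum-flow algorithm," *SIAM J. Comput.*, vol. 24, no. 2, 1995.

[13] J. Cheriyan, T. Hagerup, and K. Mehlhorn, "An $o(n^3)$-time maximum-flow algorithm," *SIAM J. Comput.*, vol. 25, no. 6, 1996.
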